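# HONEST ADAPTIVE CONFIDENCE SETS FOR SMOOTHERS BY RANDOMIZED REPLICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function $g$ is observed with independent $N(0,\sigma^2)$ errors at points chosen by the experimenter. With one observation per point, a confidence ball that is valid without smoothness assumptions has radius at least of order $n^{-1/4}$, however well $g$ has been estimated. We show that this barrier disappears when randomly placed points are replicated, and we determine exactly what replaces it.

Let $\hat g$ be any estimate, such as the cross validated smoothing spline, and let $n$ further observations be available. A simple design gives intervals about $\hat g$ with average coverage at least $1-\alpha$ for every measurable $g$ and unknown $\sigma$. If $|g|$ and $|\hat g|$ have a known bound, we construct an $L_2$ ball about $\hat g$ with coverage at least $1-\alpha$ for every $n$. Its radius is asymptotic to the true error when that error is large compared with a quantity $\rho_n$, and to $\rho_n\sqrt{\log(1/\alpha)}$ when it is small. Here $\rho_n^2=\sigma^2(\log n)^2/n$ if the points are chosen in advance, and $\rho_n^2=\sqrt{2/(\pi e)}\,\sigma^2(\log n)/n$ if they are chosen sequentially and $\sigma$ is known. On $[0,1]$ we prove that no design of the same kind, and no choice of center, improves either constant. Neither randomization nor replication is sufficient alone.

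Key words: Spline smoothing, adaptive confidence sets, average coverage, replication, sequential design

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i\in[0,1], \tag{1.1}$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$. Wahba (1981) proposed the intervals

$$\hat g(t)\pm1.96\,s(t), \tag{1.2}$$

where $\hat g$ is the cross validated smoothing spline and $s^2$ is its estimated posterior variance. She supported two claims by simulation and by a partly heuristic argument. The intervals should cover about 95% of the values of a fixed $g$, and the average of $s^2$ should be close to the mean square error of $\hat g$. Nychka (1988, 1990) developed both claims. The goal is an error statement that is valid for whatever $g$ is present, and is as small as the error actually made.

Later work found this goal unattainable for the usual designs. Li (1989) showed that a confidence ball valid for all values of $(g(t_1),\dots,g(t_n))$ has root mean square radius at least of order $n^{-1/4}$. If validity is required only over a ball of smoothness $m$, the barrier is $n^{-2m/(4m+1)}$, so that adaptation stops at smoothness $2m$. See Robins and van der Vaart (2006), Bull and Nickl (2013), and, for random designs, Aronow and Lopatto (2026). Cai, Low and Ma (2014) found the same range for bands that cover most of the function. Results beyond this range exclude some functions by a polished tail or similar condition, as in Szabó, van der Vaart and van Zanten (2015), Sniekers and van der Vaart (2015) and Ohn (2026).

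These results take the sampling scheme as given. The purpose of this paper is to show that the goal can be attained when the experimenter chooses the $t_i$.

Call a design *one-stage* if $(t_1,\dots,t_n)$ is a possibly random vector independent of the errors. Call it *sequential* if each $t_i$ may also depend on the earlier observations. A point may be used repeatedly, with a fresh error each time. Put

$$\rho_n^2=\frac{\sigma^2(\log n)^2}{n}\ \ \text{(one-stage)},\qquad \rho_n^2=\sqrt{\frac2{\pi e}}\,\frac{\sigma^2\log n}{n}\ \ \text{(sequential)}. \tag{1.3}$$

We proceed in four steps, of which the second and third are the main ones.

1. We replace 1.96 in (1.2) by a multiplier computed from replicates at a few random points. The average coverage is then at least nominal for every measurable $g$ (Theorem 1).
2. Given a bound on $|g|$, we construct an upper confidence bound for the root mean square error of any estimate obeying the same bound. It is asymptotic to that error whenever the error is large compared with $\rho_n$ (Theorem 2). The sequential version uses $\sigma$.
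3. We show that $\rho_n\sqrt{\log(1/\alpha)}$, which these bounds attain, is asymptotically the smallest possible radius (Theorem 3).
4. We show that, for one-stage designs, the old barriers return if either randomization or replication is dropped (Theorem 4).

The reason that design helps is as follows. An error of size $\delta$ with irregular signs, observed once at each of $n$ points, is invisible until $\delta$ is of order $n^{-1/4}$. Observed $n$ times at one point, it is visible at order $n^{-1/2}$, and choosing the point at random makes it representative. The same mean square error may instead come from an error of height $h$ on a fraction $\delta^2/h^2$ of the interval. Finding this takes about $h^2/\delta^2$ points with about $h^{-2}$ replicates each. Every scale $h$ thus costs about $\delta^{-2}$ observations, and there are only logarithmically many scales. By contrast, design does not improve the minimax rate of estimation over Hölder classes (Castro, Willett and Nowak (2005)).

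The closest earlier work concerns repeated observations that arise by chance under independent sampling. Lee and Barber (2021) showed that these permit short distribution-free intervals for a regression function. Carpentier, Klopp, Löffler and Nickl (2018) showed that they matter for confidence sets in matrix completion with unknown variance.

Several of our tools come from other subjects. Spreading effort over scales is Levin's work investment strategy (see Goldreich (2017)), which has a counterpart in nested simulation (Giles and Haji-Ali (2019)). Sequential sampling is known to save logarithmic factors in sparse detection (Haupt, Castro and Nowak (2011); see also Jamieson, Haas and Recht (2016)). Other debts are noted where they occur. To our knowledge Theorems 2 and 3 are new.

## 2. INTERVALS THAT COVER ACROSS THE FUNCTION

In this section and the next, $\mu$ is any probability measure on the domain of $g$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. The domain need not be an interval. Taking $\mu$ uniform on the points used to fit the spline gives Wahba's notions of coverage and mean square error.

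The estimate $\hat g$ and a positive function $s$ are computed from a separate fitting sample. We condition on that sample and regard them as fixed. We write $f=g-\hat g$, and $n$ is the number of additional observations.

Draw $T_1,\dots,T_K$ independently from $\mu$ and make $r\ge2$ observations at each. Let $\bar Y_k$ and $\hat\sigma_k^2$ be the sample mean and variance at $T_k$. For $0<\eta<1/2$, let $t_{r-1}(\eta)$ be the upper $\eta$ point of Student's distribution, and put

$$B_k=\frac{|\bar Y_k-\hat g(T_k)|+t_{r-1}(\eta)\hat\sigma_k/\sqrt r}{s(T_k)} .$$

Let $0<\alpha<1$ and suppose that $j=\lfloor\alpha(1-\eta)(K+1)\rfloor\ge1$. Let $\hat c$ be the $j$th largest of the $B_k$. We compare it with the ideal multipliers

$$c(a)=\min\{c\ge0:\mu(|f|>cs)\le a\}.$$

**Theorem 1.** (a) For every measurable $g$ and every $\sigma>0$,

$$E\,\mu\{t:|g(t)-\hat g(t)|\le\hat c\,s(t)\}\ge1-\alpha .$$

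(b) Let $0<\epsilon<\min(\alpha,1-\alpha)$. There are $\eta$, $K$ and $C$, depending only on $\alpha$ and $\epsilon$, such that if $r=\lfloor n/K\rfloor\ge2$, then with probability at least $1-\epsilon$,

$$c(\alpha+\epsilon)\le\hat c\le c(\alpha-\epsilon)+\frac{C\sigma}{\sqrt n\,\inf s}.$$

The proof is elementary. It uses the rank argument of conformal prediction (Vovk, Gammerman and Shafer (2005)), and passes from a response to its center much as in Medarametla and Candès (2021).

*Proof.* Imagine one more independent pair $(T_0,B_0)$. The one-sided Student bound, taken in the direction of the sign of $f(T_0)$, gives

$$P\{B_0\ge|f(T_0)|/s(T_0)\mid T_0,\hat c\}\ge1-\eta. \tag{2.1}$$

By exchangeability,

$$(1-\eta)P\{|f(T_0)|>\hat c\,s(T_0)\}\le P(B_0>\hat c)\le \frac j{K+1}\le\alpha(1-\eta).$$

This proves (a).

For (b), take $\eta=\epsilon/4$. There is a $C_0$, independent of $r\ge2$, such that

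$$\sqrt r\,|\bar Y_k-g(T_k)|+t_{r-1}(\eta)\hat\sigma_k\le C_0\sigma$$

with probability at least $1-\epsilon/4$. So $B_k$ exceeds $c(\alpha-\epsilon)+C_0\sigma/(\sqrt r\inf s)$ with probability at most $\alpha-3\epsilon/4$. Since $\mu(|f|\ge c(a)s)\ge a$, (2.1) shows that $B_k\ge c(\alpha+\epsilon)$ with probability at least $(\alpha+\epsilon)(1-\eta)$.

As $K\to\infty$, $j/K$ tends to $\alpha(1-\eta)$, which lies strictly between these two bounds. Apply Chebyshev's inequality to the two binomial counts, with $K$ large and fixed, and use $r\ge n/(2K)$. ∎

## 3. CONFIDENCE BOUNDS FOR THE MEAN SQUARE ERROR

Let $\mathcal G_M$ be the class of all measurable functions with $|g|\le M$. Fix $M$, $\sigma$ and $\alpha$, and put $\ell=\log(1/\alpha)$.

**Theorem 2.** For each of the two kinds of design, with $\rho_n$ given by (1.3), there are designs with at most $n$ observations and statistics $\hat d$ with the following properties.

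(a) $P(\|g-\hat g\|\le\hat d)\ge1-\alpha$ for every $n$ and all $g,\hat g\in\mathcal G_M$.

(b) Let $g$ and $\hat g$ vary arbitrarily in $\mathcal G_M$ as $n\to\infty$. Then, with limits in probability,

$$\begin{aligned}
\hat d/\|f\|&\to1&&\text{if }\|f\|/\rho_n\to\infty,\\
\hat d&=O_P(\rho_n)&&\text{if }\|f\|/\rho_n\text{ is bounded},\\
\hat d^2/\rho_n^2&\to\ell&&\text{if }\|f\|/\rho_n\to0.
\end{aligned}$$

Both procedures use $M$. Only the sequential one needs $\sigma$. The one-stage design does not depend on $\hat g$.

**Corollary.** Out of $\bar n$ observations, spend $\lceil\bar n/\log\bar n\rceil$ on the one-stage design. Compute any estimate $\hat g$ from the rest, and truncate it to $[-M,M]$. The ball with center $\hat g$ and radius $\hat d$ has coverage at least $1-\alpha$ on $\mathcal G_M$. Uniformly on $\mathcal G_M$,

$$\hat d=(1+o_P(1))\|\hat g-g\|+O_P\big(\bar n^{-1/2}(\log\bar n)^{3/2}\big).$$

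This follows by conditioning on $\hat g$. Uniformity holds because every sequence of pairs $(g,\hat g)$ has a subsequence in one of the first two cases of (b).

Thus, whenever the estimate attains a rate $\bar n^{-\gamma}$ with $\gamma<1/2$ on a subclass of $\mathcal G_M$, the radius attains that rate with the same constant. No function is excluded from the coverage statement, and the fraction of the sample spent on checking tends to zero.

Both constructions turn $\|f\|^2/\rho_n^2$ into the approximate mean of a count. They use the following form of Chernoff's bound.

**Lemma 1.** Let $N$ be a sum of independent Bernoulli variables, with $EN=\Lambda$. For $x\ge0$ put $\Lambda^+(x)=x+\sqrt{2\ell x}+\ell$. If $\Lambda^+(x)<\Lambda$, then $P(N\le x)\le\alpha$. In particular $P\{\Lambda\le\Lambda^+(N)\}\ge1-\alpha$.

*Proof of Lemma.* For $x=0$ use $P(N=0)\le e^{-\Lambda}$. For $0<x<\Lambda$,

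$$-\log P(N\le x)\ge\Lambda-x-x\log(\Lambda/x),$$

and the right side increases with $\Lambda$. With $y=\sqrt{2\ell/x}$ we have $\Lambda^+(x)/x=1+y+y^2/2\le e^y$. Hence the right side is at least $\ell$ at $\Lambda=\Lambda^+(x)$. ∎

In the proofs below, we take $\hat d=2M$ whenever a stated side condition fails.

*Proof of Theorem 2, one-stage designs.* Suppose first that $\sigma$ is known. Let $K=\lfloor n/\log n\rfloor$ and $\eta=\min\{1/2,(\log n)^{-1/4}\}$, for $n\ge3$. For $1\le k\le K$ put

$$x_k=\eta^{-3}+\frac{1+\eta}{(1-\eta)^2}\log k,\qquad w_k=\frac{x_k}{\max(\eta,k-1)},\qquad w=\sum_{k=1}^Kw_k .$$

Draw $T_1,\dots,T_K$ independently from $\mu$, and make $r_k=\lceil(n-K)w_k/w\rceil$ observations at $T_k$. This uses at most $n$ observations. Put $\rho^2=2\sigma^2w/(n-K)$. Since $w\sim(\log n)^2/2$, we have $\rho\sim\rho_n$. We require $K\rho^2\ge4M^2$, which holds for large $n$.

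Draw independent $a_k$, uniform on $[k-1,k]$, and define thresholds $H_k>0$ by $H_k^2=\rho^2\max(\eta,a_k)$. Then

$$\frac{r_kH_k^2}{2\sigma^2}\ge x_k,\qquad \sum_kP(H_k^2\le y\rho^2)=\min(y,K)\,1\{y\ge\eta\}. \tag{3.1}$$

Say that point $k$ *signals* if $|\bar Y_k-\hat g(T_k)|>H_k$, and let $N$ be the number of signals. The signals are independent. Their expected number is $\Lambda=\int\Psi(f)\,d\mu$, where

$$\Psi(\theta)=\sum_kP\big(|\theta+\sigma Z/\sqrt{r_k}|>H_k\big)$$

and $Z$ is an independent standard normal variable.

Fix $|\theta|\le2M$ and put $z=\theta^2/\rho^2\le K$. Given $H_k\le|\theta|/(1+\eta)$, the probability of no signal is at most $e^{-\eta^2x_k}\le e^{-1/\eta}$. By (3.1),

$$\Psi(\theta)\ge(1-e^{-1/\eta})\{z/(1+\eta)^2-\eta\}. \tag{3.2}$$

For an upper bound, divide the thresholds into three ranges.

- If $H_k\le|\theta|/(1-\eta)$, bound the probability of a signal by 1.
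- If $|\theta|/(1-\eta)<H_k\le|\theta|/\eta$, it is at most $2e^{-\eta^2x_k}\le2e^{-1/\eta}$.
- If $H_k>|\theta|/\eta$, it is at most $2e^{-(1-\eta)^2x_k}\le2e^{-1/(4\eta^3)}k^{-1-\eta}$.

Using (3.1) for the first two ranges gives

$$\Psi(\theta)\le\frac z{(1-\eta)^2}+2z\eta^{-2}e^{-1/\eta}+2(1+\eta^{-1})e^{-1/(4\eta^3)}. \tag{3.3}$$

Define

$$\hat d^2=\rho^2(1+\eta)^2\Big\{\eta+\frac{\Lambda^+(N)}{1-e^{-1/\eta}}\Big\}.$$

Integrating (3.2) and applying Lemma 1 gives (a). By (3.2) and (3.3),

$$\Lambda=(1+o(1))\|f\|^2/\rho_n^2+o(1)$$

uniformly in $f$. If $\Lambda\to\infty$, then $N/\Lambda\to1$ in probability because $\operatorname{var}N\le\Lambda$. If $\Lambda$ is bounded, then $N=O_P(1)$. If $\Lambda\to0$, then $P(N=0)\to1$, and $\Lambda^+(0)=\ell$. This proves (b).

Now let $\sigma$ be unknown. The design does not involve $\sigma$. The pooled sum of squares within points has at least $n-2K$ degrees of freedom, which we require to be positive. It is independent of all the $(T_k,a_k,\bar Y_k)$. Let $\bar\sigma$ be the resulting upper confidence limit for $\sigma$ at level $1-\alpha/n$, and use $\bar\sigma$ and $\alpha(1-1/n)$ in place of $\sigma$ and $\alpha$. Given any value $\bar\sigma\ge\sigma$, the tail bounds above remain true. Since $\bar\sigma/\sigma\to1$ in probability, (a) and (b) follow. ∎

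We remark that, for known $\sigma$, only tail bounds for the means were used. The one-stage result therefore holds for independent, centered, sub-Gaussian errors whose law varies with $t$. For example, it holds for arbitrary responses in $[0,1]$, with $\sigma=1/2$.

The sequential design abandons a point once its residuals look small. It uses a reversed martingale to generate an event of prescribed probability, an idea found in Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011). Write $\phi_v$ for the $N(0,v)$ density and $\phi=\phi_1$. The constant in (1.3) arises as

$$E(1-Z^2)_+=2\phi(1)=\sqrt{2/(\pi e)}. \tag{3.4}$$

*Proof of Theorem 2, sequential designs.* Rescale so that $\sigma=1$. For $n\ge3$ put

$$\eta=(\log n)^{-1/8},\qquad A=2+\eta^{-4},\qquad J=\lceil\eta^4n\rceil,\qquad N_0=\lceil\eta^{-2}\rceil .$$

*A single trial.* Draw $T$ from $\mu$ and put $\theta=f(T)$. Let $\bar X_j\sim N(\theta,1/j)$ be the mean of the first $j$ residuals $Y-\hat g(T)$ at $T$. Define

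$$U_j(x)=1-\frac{\phi_{A-1/j}(x)}{\phi_A(0)},\qquad u_j=\max(U_j,0)\le1,\qquad b(\theta)=1-e^{-\theta^2/(2A)} .$$

Given $\theta$ and $\bar X_j=x$, the law of $\bar X_{j-1}$ is $N(x,\frac1{j-1}-\frac1j)$, which is free of $\theta$. Convolving normal densities gives

$$E_\theta U_j(\bar X_j)=b(\theta),\qquad E\{U_{j-1}(\bar X_{j-1})\mid\bar X_j=x\}=U_j(x).$$

By Jensen's inequality, the known positive function

$$\bar u_j(x)=E\{u_{j-1}(\bar X_{j-1})\mid\bar X_j=x\}$$

is at least $u_j(x)$.

After the first observation, keep the point with probability $u_1(\bar X_1)$. If it is kept, observe again. After observation $j\ge2$, keep it with probability $u_j(\bar X_j)/\bar u_j(\bar X_j)$. The trial is a *success* if the point is still kept after observation $J$.

Given $\theta$ and $\bar X_{j-1}$, the first $j-1$ decisions are independent of $\bar X_j$. By induction, the probability that the point is still kept after observation $j$, given $\theta$ and $\bar X_j$, is $u_j(\bar X_j)$. Thus

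$$P_\theta(\text{kept after }j)=b(\theta)+e_j(\theta),\qquad e_j(\theta)=E_\theta\{-U_j(\bar X_j)\}_+ .$$

The inequality $-\log(1-y)\le y/(1-y)$ gives

$$1-U_j(x)\le\exp\Big\{\frac{1/j-x^2}{2(A-1/j)}\Big\}.$$

Since $e^y-1\le y/(1-y)$ for $0\le y<1$, we obtain $\{-U_j(x)\}_+\le(1/j-x^2)_+/\{2(A-2)\}$. The last function is symmetric and unimodal, so its expectation is largest at $\theta=0$. By (3.4),

$$0\le e_j(\theta)\le\frac{\phi(1)}{(A-2)j}. \tag{3.5}$$

Let $W$ be the number of observations used if the trial fails, and zero if it succeeds. The probability of success is at least $b(\theta)$. Hence, for every $\theta$,

$$E_\theta W\le1+\sum_{j=1}^{J-1}e_j(\theta)\le\bar w:=1+\frac{\phi(1)(1+\log J)}{A-2}. \tag{3.6}$$

By (3.5) and $|f|\le2M$, the unconditional probability $q$ of success satisfies

$$\Big(1-\frac{M^2}A\Big)\frac{\|f\|^2}{2A}\le q\le\frac{\|f\|^2}{2A}+\frac{\phi(1)}{(A-2)J}. \tag{3.7}$$

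*The design.* Put $K=\lfloor(1-\eta)n/\bar w\rfloor$, so that $K\sim2A/\rho_n^2$. We require $K\ge1$ and $A>M^2$. Run independent trials until $K$ trials or $N_0$ successes have occurred. If there are then $N$ successes in $K'$ trials, set

$$\hat q=\frac{\Lambda^+(N)}{K'},\qquad \hat d^2=\frac{2A\hat q}{1-M^2/A}.$$

If this would need more than $n$ observations, stop at $n$ and set $\hat d=2M$.

The last event has probability tending to zero, uniformly in $f$. Indeed, the successes use at most $N_0J\sim\eta^2n$ observations. The failures use at most a sum of $K$ independent copies of $W\le J$. By (3.6), this sum has mean at most $(1-\eta)n$ and variance at most $Jn\sim\eta^4n^2$. Chebyshev's inequality bounds the probability of an overrun by $O(\eta^2)$. An overrun cannot cause a failure of coverage, so we may now ignore the limit on observations.

*Coverage.* Let $S_k$ be the number of successes in the first $k$ trials of an unending sequence. The possible values of $(N,K')$, in increasing order of $\hat q$, are among

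$$(0,K),\ (1,K),\ \dots,\ (N_0,K),\ (N_0,K-1),\ \dots$$

Let $(x,k)$ be the last possible value for which $\hat q<q$, if there is one. Then $\hat q<q$ implies $S_k\le x$, and $\Lambda^+(x)<kq$. Lemma 1 gives $P(\hat q<q)\le\alpha$, and (3.7) gives (a).

*Size.* By (3.7), $Kq=(1+o(1))\|f\|^2/\rho_n^2+o(1)$. If this is bounded, then $N=O_P(1)$ and $P(K'=K)\to1$. If it tends to zero, then also $P(N=0)\to1$. These are the last two cases of (b).

If $Kq\to\infty$, put $k_0=\min\{K,\lfloor N_0/(2q)\rfloor\}$. Then $k_0q\to\infty$, and $P(K'<k_0)\le2/N_0$ by Chebyshev's inequality. Doob's inequality for the reversed martingale $S_k/k$ gives

$$P\Big\{\sup_{k\ge k_0}|S_k/(kq)-1|>\epsilon\Big\}\le\frac1{\epsilon^2k_0q}.$$

So $N\to\infty$ and $\hat q/q\to1$ in probability, which gives the first case. ∎

## 4. ON THE SMALLEST POSSIBLE RADIUS

From now on $\mu$ is Lebesgue measure on $[0,1]$, and $n$ counts all the observations. The procedures may use $\sigma$, $M$ and the function $g_0$ below.

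**Theorem 3.** Let $g_0$ be measurable with $\sup|g_0|<M$. Fix one of the two kinds of design, with $\rho_n$ given by (1.3). For each $n$, take any design of that kind, and any center $\tilde g\in L_2$ and radius $\tilde d$ computed from the data. Suppose that

$$P_g(\|g-\tilde g\|\le\tilde d)\ge1-\alpha$$

whenever $g\in\mathcal G_M$ and $g-g_0$ is infinitely differentiable. For $c>0$ put

$$\beta=\limsup_{n\to\infty}P_{g_0}(\tilde d^2\le c\rho_n^2).$$

Then either $\beta\le\alpha$, or

$$\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}\le c. \tag{4.1}$$

In particular, $\beta<1$ whenever $c<\log(1/\alpha)$.

Theorem 2 with $\hat g=g_0$ gives $\beta=1$ for every $c>\log(1/\alpha)$. Both constants in (1.3) are therefore exact.

The proof uses sparse random alternatives of the type studied by Ingster (1997), averaged over their scale. Rescale so that $\sigma=1$. Subtract $g_0$ from the data and from the center, and write $P_0$ for the resulting law under $g_0$. The data are understood to include all of the experimenter's randomization.

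Fix $c'>c$ and $0<\epsilon<1/4$, and put $\delta^2=c'\rho_n^2$. Choose an infinitely differentiable $\psi$, with compact support in $(0,1)$, such that $0\le\psi\le1$ and $c'\|\psi\|^2>c$. Divide $[0,1]$ into $D$ equal cells, and let $\psi_\nu(t)=\psi(Dt-\nu+1)$ for $1\le\nu\le D$.

For $x\in I=[\epsilon\log n,(1-\epsilon)\log n]$ put

$$p=e^{-x},\qquad h^2=\delta^2/p .$$

Let the $\xi_\nu$ be independent, equal to $\pm h$ with probability $p/2$ each and to 0 otherwise. Let $Q_x$ be the marginal law of the data when the regression function is $\sum\xi_\nu\psi_\nu$. Since $h\to0$ uniformly on $I$, the coverage assumption applies to these functions for large $n$.

Put

$$\tau_\nu=\sum_i\psi_\nu(t_i)^2,\qquad S_\nu=\sum_i\psi_\nu(t_i)Y_i,\qquad L_\nu=\cosh(hS_\nu)e^{-h^2\tau_\nu/2}.$$

For either kind of design, the rule for choosing points cancels from the likelihood ratio. Hence

$$\frac{dQ_x}{dP_0}=\prod_\nu\{1+p(L_\nu-1)\},\qquad E_0L_\nu=1,\qquad\sum_\nu\tau_\nu\le n. \tag{4.2}$$

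Let $\mathcal E$ be the event $\{\tilde d^2\le c\rho_n^2\}$.

**Lemma 2.** For each large $n$, $D$ can be chosen so that $Q_x(\mathcal E)\le\alpha+1/n$ for all $x\in I$.

*Proof of Lemma.* At most $n$ cells are visited. Given the data, the $\xi_\nu$ of the other cells retain their prior law. Let $g'$ and $\tilde g'$ be the restrictions of $g=\sum\xi_\nu\psi_\nu$ and $\tilde g$ to those cells. Put $e=\tilde g'/\|\tilde g'\|$, with $e=0$ if $\tilde g'=0$. Then

$$\|g-\tilde g\|^2\ge\|g'\|^2-\langle g',e\rangle^2 .$$

Bessel's inequality gives $E\langle g',e\rangle^2\le\delta^2/D$. Also

$$\|g'\|^2\ge\frac{\|\psi\|^2}D\Big(\sum_\nu\xi_\nu^2-nh^2\Big).$$

As $D\to\infty$, the right side tends in probability to $\|\psi\|^2\delta^2>c\rho_n^2$, uniformly on $I$. For large $D$, therefore, $\|g-\tilde g\|^2>c\rho_n^2$ with probability at least $1-1/n$. When this and $\mathcal E$ both occur, the ball misses $g$. ∎

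*Proof of Theorem 3, one-stage designs.* Condition on the design and all other randomization. The cells are then independent, and $S_\nu\sim N(0,\tau_\nu)$ under $P_0$. Put $v_\nu=h^2\tau_\nu$. Call a cell *heavy* if $v_\nu>2(1-\epsilon)x$, and *light* otherwise.

We first show that the light cells carry negligible information. The squared Hellinger distance for cell $\nu$ is $E_0(\sqrt{1+u}-1)^2$, where $u=p(L_\nu-1)$. We have

$$(\sqrt{1+u}-1)^2\le\min(u^2,|u|)\le|u|^{1+\epsilon}.$$

If $v_\nu\le1$, then $E_0u^2=p^2(\cosh v_\nu-1)\le p^2v_\nu$. If $v_\nu>1$ and the cell is light, convexity gives

$$E_0|u|^{1+\epsilon}\le p^{1+\epsilon}(1+E_0L_\nu^{1+\epsilon})\le2p^{1+\epsilon}e^{\epsilon(1+\epsilon)v_\nu/2}\le2p^{1+\epsilon^3}.$$

In both cases the squared distance is at most $2v_\nu p^{1+\epsilon^3}$. Its sum over the light cells is at most

$$2n\delta^2p^{\epsilon^3}\le2c'(\log n)^2n^{-\epsilon^4}\to0 .$$

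This sum bounds the squared total variation distance for the light cells together.

Let $H(x)$ be the number of heavy cells. With probability $(1-p)^{H(x)}$, all of them have $\xi_\nu=0$. Hence, uniformly in $x$ and the design,

$$Q_x(\mathcal E\mid\text{design})\ge(1-p)^{H(x)}P_0(\mathcal E\mid\text{design})-o(1). \tag{4.3}$$

Now average over $x$ with the probability density

$$\pi(x)=\frac{2x}{(1-2\epsilon)(\log n)^2},\qquad x\in I.$$

Cell $\nu$ is heavy exactly when $\delta^2\tau_\nu>2(1-\epsilon)xe^{-x}$. If this happens for some $x\in I$, let $x_0$ be the infimum of such $x$. Then

$$\int_{x_0}^\infty2xe^{-x}dx=2(x_0+1)e^{-x_0}\le\Big(1+\frac1{\epsilon\log n}\Big)\frac{\delta^2\tau_\nu}{1-\epsilon}.$$

Summing over the cells and using (4.2), we find that every design satisfies

$$\int_IpH(x)\pi(x)\,dx\le c''+o(1),\qquad c''=\frac{c'}{(1-\epsilon)(1-2\epsilon)}.$$

We have $(1-p)^H\ge e^{-pH/(1-p)}$ and $p\le n^{-\epsilon}$. So Jensen's inequality, (4.3) and Lemma 2 give

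$$\alpha\ge e^{-c''}P_0(\mathcal E)-o(1).$$

Let $n\to\infty$, then $\epsilon\to0$ and $c'\downarrow c$. We obtain $\beta\le\alpha e^c$, which implies (4.1) when $\beta>\alpha$. ∎

For sequential designs we need an inequality that holds for every way of allocating the observations. We obtain it from a special function with a square root boundary, in the manner of Davis (1976). Define the even function $v$ by $v(z)=0$ for $|z|\le1$ and

$$v(z)=(z^2-1)\int_1^{z}\Big\{\frac1{\phi(y)}-\frac y{\phi(1)}\Big\}\frac{dy}{(y^2-1)^2},\qquad z>1 .$$

Put $V(\tau,s)=\tau v(s/\sqrt\tau)$ for $\tau>0$, and $V(0,0)=0$.

**Lemma 3.** We have $v\ge0$, and $z^3\phi(z)v(z)\to1$ as $z\to\infty$. For every sequential design,

$$\sum_\nu E_0V(\tau_\nu,S_\nu)\le\frac n{2\phi(1)}.$$

*Proof of Lemma.* The function $y\phi(y)$ has its maximum at $y=1$. So the expression in braces is nonnegative and has a double zero there. It follows that $v$ is nonnegative and continuously differentiable, with a locally bounded, piecewise continuous second derivative. L'Hôpital's rule gives the stated limit. In particular $Ev(Z)<\infty$.

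For $z>1$ write $v=(z^2-1)G$. The function $z^2-1$ solves $v''-zv'+2v=0$, and

$$(z^2-1)^2\phi(z)G'(z)=1-z\phi(z)/\phi(1).$$

Therefore

$$v''-zv'+2v=\frac{\{(z^2-1)^2\phi G'\}'}{(z^2-1)\phi}=\frac1{\phi(1)}.$$

Thus $V_\tau+\frac12V_{ss}$ equals $1/\{2\phi(1)\}$ for $|s|>\sqrt\tau$, and equals 0 for $|s|<\sqrt\tau$.

Itô's formula is valid for functions of this regularity. With localization and Fatou's lemma it gives, for $\tau>0$ and $w\ge0$,

$$EV(\tau+w,s+\sqrt w\,Z)\le V(\tau,s)+\frac w{2\phi(1)}. \tag{4.4}$$

This also holds at $(\tau,s)=(0,0)$. To see it, average (4.4) over $s\sim N(0,\tau)$, which gives $wEv(Z)\le w/\{2\phi(1)\}$.

Under $P_0$, observation $i$ changes at most one pair $(\tau_\nu,S_\nu)$. The change is $(w,\sqrt w\,Y_i)$, where $w=\psi_\nu(t_i)^2\le1$ is fixed before $Y_i\sim N(0,1)$ is drawn. Summing (4.4) over the $n$ observations completes the proof. ∎

*Proof of Theorem 3, sequential designs.* Let $\mathrm{KL}(x)=E_0\log(dP_0/dQ_x)$ and $F(u)=u-\log(1+u)$. By (4.2),

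$$\mathrm{KL}(x)=\sum_\nu E_0F\{p(L_\nu-1)\}.$$

For $u\ge-1/2$ we have $F(u)\le\min(u^2,|u|)$. Put $p_0=n^{-\epsilon}$, so that $p\le p_0\le1/2$ for large $n$.

For a cell with $\tau_\nu>0$, substitute $y=h\sqrt{\tau_\nu}$. Then $dx=2\,dy/y$ and $p=\delta^2\tau_\nu/y^2$. Hence

$$\int_IF\{p(L_\nu-1)\}\,dx\le\delta^2\tau_\nu\,\Gamma_{p_0}\big(|S_\nu|/\sqrt{\tau_\nu}\big), \tag{4.5}$$

where

$$\Gamma_a(z)=\int_0^\infty\min\{a(L-1)^2,|L-1|\}\,\frac{2\,dy}{y^3},\qquad L=\cosh(yz)e^{-y^2/2}.$$

We compare $\Gamma_{p_0}$ with $v$. For $z$ in a bounded set, $L$ is bounded and $L-1=O(y^2)$ near $y=0$. So $\Gamma_a(z)\to0$ as $a\to0$, uniformly on that set.

For $z\ge1$, use $|L-1|\le y^2z^2$ when $y\le1/z$, and $|L-1|\le1+\frac12e^{yz-y^2/2}$ otherwise. For all $a\le1$ this gives

$$\Gamma_a(z)\le2z^2+\frac1{\phi(z)}\int_{1/z}^\infty\frac{\phi(y-z)}{y^3}\,dy .$$

The part of the integral below $z/2$ is at most $z^3P(Z>z/2)$. The rest is asymptotic to $z^{-3}$, by dominated convergence. By Lemma 3, the right side is therefore asymptotic to $v(z)$ as $z\to\infty$.

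Combining the two ranges, we have for all large $n$

$$\Gamma_{p_0}(z)\le\epsilon+(1+\epsilon)v(z),\qquad z\ge0 .$$

Insert this in (4.5), and use Lemma 3 and $n\delta^2=2\phi(1)c'\log n$. This gives

$$\int_I\mathrm{KL}(x)\,dx\le n\delta^2\Big\{\epsilon+\frac{1+\epsilon}{2\phi(1)}\Big\}\le(1+2\epsilon)c'\log n .$$

So some $x\in I$ has $\mathrm{KL}(x)\le c'(1+2\epsilon)/(1-2\epsilon)$. The divergence between Bernoulli laws with parameters $P_0(\mathcal E)$ and $Q_x(\mathcal E)$ is no larger. If $\beta>\alpha$, apply Lemma 2 along a subsequence on which $P_0(\mathcal E)\to\beta$. Letting $\epsilon\to0$ and $c'\downarrow c$ gives (4.1). ∎

## 5. ON THE NEED FOR BOTH RANDOMIZATION AND REPLICATION

With $g=\hat g=0$, $s\equiv1$ and $K$ fixed, the intervals of Theorem 1 have expected length of order $n^{-1/2}$. The following version of the standard random sign argument shows that both features of the design are needed for this. Let $W_2^m$, for an integer $m\ge1$, be the usual Sobolev space.

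**Theorem 4.** Let $\alpha\le1/8$. Let intervals $C(t)$ be computed from a one-stage design with $n$ observations, and suppose that

$$E_g\,\mu\{t:g(t)\in C(t)\}\ge1-\alpha\qquad\text{for all }g\in\mathcal G.$$

Let $\bar L$ be their expected average length when $g=0$. There is a constant $c>0$, depending only on $m$, $M$ and $\sigma$, such that the following hold.

(a) If the $t_i$ are independent, in particular if they are nonrandom, and $\mathcal G=\{g\in\mathcal G_M\cap W_2^m:\|g^{(m)}\|\le1\}$, then $\bar L\ge c\,n^{-2m/(4m+1)}$.

(b) If no point is used more than $r$ times, and $\mathcal G=\mathcal G_M\cap W_2^m$, then $\bar L\ge c\,(rn)^{-1/4}$.

*Proof.* Take cells and bumps as in Section 4, with $\psi=1$ on a set of measure at least $7/8$. Let $n_\nu$ be the number of observations in cell $\nu$. Let $B$ be a nonrandom set of at least $7D/8$ cells. Let $Q$ be the law of the data when $g=\delta\sum_{\nu\in B}\pm\psi_\nu$, with independent fair signs.

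Given the design, the squared Hellinger distance for a cell is at most $\min(2,\cosh u-1)\le u^2$, where $u=\delta^2n_\nu/\sigma^2$. So the total variation distance between $Q$ and $P_0$ is at most

$$\frac{\delta^2}{\sigma^2}\Big(E\sum_{\nu\in B}n_\nu^2\Big)^{1/2}. \tag{5.1}$$

Suppose that (5.1) is at most $1/4$ and that all these $g$ lie in $\mathcal G$. Let $T$ be an independent uniform point. Since $|g(T)|=\delta$ with probability at least $3/4$, $C(T)$ meets $\{-\delta,\delta\}$ with $Q$-probability at least $5/8$. It therefore does so with $P_0$-probability at least $3/8$. It also contains 0 with $P_0$-probability at least $7/8$. Thus $\bar L\ge\delta/4$.

For (a), take $D=\lceil n^{2/(4m+1)}\rceil$ and $B=\{\nu:En_\nu\le8n/D\}$. Independence gives $En_\nu^2\le(En_\nu)^2+En_\nu$, so $E\sum_Bn_\nu^2\le9n^2/D$. A small multiple of $D^{-m}$ then serves as $\delta$.

For (b), let $B$ contain all the cells. As $D\to\infty$, distinct points fall in distinct cells. By dominated convergence, $E\sum n_\nu^2\le2rn$ for large $D$. A small multiple of $(rn)^{-1/4}$ then serves as $\delta$. ∎

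We close with the limits of the method. Under $g=0$, any design with $n$ observations misses a randomly chosen one of $\lceil n/\epsilon\rceil$ equal cells with probability at least $1-\epsilon$. Changing $g$ on that cell shows, for $\alpha<1/2$, that the bound $M$ cannot simply be dropped from Theorem 2. It also shows that an $L_p$ ball valid on $\mathcal G_M$ has radius at least of order $n^{-1/p}$, so nearly parametric radii are impossible for $p>2$.

Finally, the coverage statements in Theorems 1 and 2 hold in finite samples, but the limits in Theorem 2(b) are approached slowly. The tuning constants were chosen to shorten the proofs, and we make no claim about the size of the balls at small $n$.

## REFERENCES

Aronow, P.M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

Bull, A.D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. Probab. Theory Related Fields 156, 889-919.

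Cai, T.T., Low, M.G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. J. Amer. Statist. Assoc. 109, 1054-1070.

Carpentier, A., Klopp, O., Löffler, M. and Nickl, R. (2018). Adaptive confidence sets for matrix completion. Bernoulli 24, 2429-2460.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. Adv. Neural Inf. Process. Syst. 18.

Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. Duke Math. J. 43, 697-704.

Giles, M.B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. SIAM/ASA J. Uncertain. Quantif. 7, 497-525.

Goldreich, O. (2017). Introduction to Property Testing. Cambridge University Press.

Haupt, J., Castro, R.M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Trans. Inform. Theory 57, 6222-6235.

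Ingster, Yu.I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist. 6, 47-69.

Jamieson, K., Haas, D. and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. Adv. Neural Inf. Process. Syst. 29.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G.O. (2011). Simulating events of unknown probabilities via reverse time martingales. Random Structures Algorithms 38, 441-452.

Lee, Y. and Barber, R.F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. Adv. Neural Inf. Process. Syst. 34.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. Ann. Statist. 17, 1001-1008.

Medarametla, D. and Candès, E. (2021). Distribution-free conditional median inference. Electron. J. Statist. 15, 4625-4658.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. J. Amer. Statist. Assoc. 83, 1134-1143.

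Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. Ann. Statist. 18, 415-428.

Ohn, I. (2026). Adaptive deep credible sets. arXiv:2612.34116.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. Ann. Statist. 34, 229-253.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. Electron. J. Statist. 9, 2475-2527.

Szabó, B., van der Vaart, A.W. and van Zanten, J.H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. Ann. Statist. 43, 1391-1428.

Vovk, V., Gammerman, A. and Shafer, G. (2005). Algorithmic Learning in a Random World. Springer, New York.

Wahba, G. (1981). Bayesian confidence intervals for the cross validated smoothing spline. Technical Report 645, Department of Statistics, University of Wisconsin, Madison. Published version: J. Roy. Statist. Soc. B 45 (1983), 133-150.
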